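\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Capacity Region of the Restricted Gaussian Y-Channel within a Vanishing Gap at High, Widely Separated SNRs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Y-channel, in which three users exchange six private messages through a relay, is studied. Its capacity region is known within a constant gap. For restricted (non-adaptive) encoders, the region is determined here within a gap that tends to zero when the weakest SNR and the ratios between consecutive SNRs grow. The limiting region differs from the polytope suggested by the deterministic model. In particular, the carry created by adding two codewords costs up to half a bit, and no restricted code avoids this cost. At finite SNR, the restricted capacity region is found exactly inside an explicit polytope. For adaptive encoders in the same asymptotic regime, the proposed scheme is within $1/4+o(1)$ bit per message of capacity, and within $o(1)$ far from the edges of the known outer bound.
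\end{abstract}

\section{Introduction}
Shannon's work on the two-way channel \cite{Shannon} already distinguishes encoders that adapt to past channel outputs from restricted encoders that do not. If the two nodes are connected through a Gaussian relay, lattice codes let the relay decode a sum of codewords \cite{Wilson}. This reaches the capacity region within half a bit, and the gap disappears at high SNR \cite{Nam}. The model was extended to private messages for the relay in \cite{Ho}, and to many users with multicast traffic in \cite{Gunduz}.

The Y-channel, with a private message for each ordered pair of three users, first appeared in a MIMO setting \cite{Lee}. For single antennas, Chaaban, Sezgin, and Avestimehr \cite{CSA} derived genie-aided bounds and approximated the sum-capacity for both kinds of encoders. Chaaban and Sezgin solved the deterministic Y-channel \cite{DYC}. They then transferred its bi-directional, cyclic, and uni-directional strategies to the Gaussian Y-channel (GYC), obtaining the capacity region within $7/6$ bit per dimension \cite{Source,Journal}. The downlink of the GYC is a three-receiver broadcast channel with message side information. Such channels, with one message per receiver, were solved for most side-information patterns in \cite{Asadi,Sima}.

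We ask what the capacity region looks like below the resolution of a constant gap. Let $S_1\geq S_2\geq S_3$ be the SNRs, and let
\begin{align*}
\Gamma=\min\{S_3,\ S_2/S_3,\ S_1/S_2\}.
\end{align*}
For instance, $\Gamma\to\infty$ if the SNRs grow as three distinct positive powers of a common parameter.

In this paper, we determine the restricted capacity region within $O(1/\log\Gamma)$ bit per message (Theorem \ref{T:main}). At finite SNR, we determine it exactly inside an explicit polytope (Theorem \ref{T:exact}). For adaptive encoders and $\Gamma\to\infty$, we reduce the gap from $7/6$ to $1/4+o(1)$, and to $o(1)$ far from the edges of the outer bound used in \cite{Source} (Theorem \ref{T:adaptive}). Both the inner and the outer bound of \cite{Source} have to be replaced to obtain these results.

Section \ref{S:model} fixes the notation, and Section \ref{S:toy} explains the role of carries by an example. The outer bound is derived in Section \ref{S:outer}, and the matching scheme in Section \ref{S:inner}. Adaptive encoders are treated in Section \ref{S:adaptive}, and Section \ref{S:conclusion} concludes the paper.

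\section{System Model}
\label{S:model}
We use the real full-duplex model of \cite{Source}. User $i$ has a message $m_{il}$ of rate $R_{il}$ for each user $l\neq i$. The six messages are independent and uniform. The relay and user $i$ observe
\begin{align*}
Y_r=h_1X_1+h_2X_2+h_3X_3+Z_r,\quad Y_i=h_iX_r+Z_i,
\end{align*}
where all noises are independent $\mathcal{N}(0,1)$ and all nodes have power $P$. Logarithms are binary, and $C(x)=\frac12\log(1+x)$. Put $S_i=h_i^2P$, $N_i=1/S_i$, and $C_i=C(S_i)$, with $S_1\geq S_2\geq S_3>0$. We normalize the downlink so that the relay signal $X$ has unit power and user $i$ has noise variance $N_i$.

A user's encoder is \emph{restricted} if it depends only on that user's messages, and \emph{adaptive} if it may also use past received symbols. The corresponding (closed) capacity regions are $\mathcal{C}_r\subseteq\mathcal{C}_g$. The tuple $(\vec{R}-g)^+$ has entries $\max\{R_{il}-g,0\}$. All constants in $O(\cdot)$ are absolute.

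Throughout, $\{j,k\}=\{2,3\}$. We write $r_{il}=2^{2R_{il}}$, $M_{il}=\max\{R_{il},R_{li}\}$, and
\begin{align*}
M(\vec{R})&=M_{12}+M_{13}+M_{23},\\
A(\vec{R})&=R_{21}+R_{31}+M_{23},\\
B(\vec{R})&=R_{12}+R_{13}+M_{23}.
\end{align*}
By \cite[Corollary 1, Lemmas 1 and 2]{CSA}, every $\vec{R}\in\mathcal{C}_g$ satisfies
\begin{align}
R_{31}+R_{32}&\leq C_3,\qquad R_{21}+R_{31}\leq C_1,\label{cut}\\
R_{21}+R_{31}+R_{32}&\leq C(S_1+S_2),\label{genie1}\\
A(\vec{R})&\leq C\big((\sqrt{S_2}+\sqrt{S_3})^2\big).\label{genie2}
\end{align}

\section{Carries: A Toy Example}
\label{S:toy}
This section only motivates the proofs. Take $R_{23}=R_{32}=C_3$ and $R_{21}=C_2-C_3$, with the other rates zero. In the deterministic model, the sum of $m_{23}$ and $m_{32}$ fills the lowest $C_3$ levels at the relay, and $m_{21}$ fills the next $C_2-C_3$ levels.

Over the reals, the sum of the two aligned codewords has twice the power of each. It therefore spills half a bit into the levels of $m_{21}$. User 1 knows neither summand, so it cannot remove this carry. We will show that every restricted code loses this half bit asymptotically.

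Now suppose that the message above the sum is $m_{12}$ instead. User 2 knows one summand and decodes the other, so it can compute the carry and subtract it. Accordingly, our scheme does not always ask the relay to remove carries. When levels are scarce, it lets each carry fall on a message whose destination can compute it.

\section{The GYC: An Outer Bound}
\label{S:outer}
In this section, the encoders are restricted and $Z^n$ denotes white $\mathcal{N}(0,1)$ noise.

\subsection{Downlink}
Let $\mathcal{A}$ be the set of functions $t\mapsto\nu(t+v)$ with $\nu\geq1$ and $v\geq0$. Let $\D$ be the set of $\vec{R}\in\mathbb{R}_+^6$ for which there exist $\ell_2,\ell_3,f\in\mathcal{A}$ such that, for $j=2,3$,
\begin{align}
t\,f(t)&\leq\ell_2(t)\,\ell_3(t)\quad\text{for all }t>0,\label{D0}\\
r_{1j}\,r_{kj}\,\ell_j(N_j)&\leq1+N_j,\label{D1}\\
r_{1j}\,\ell_j(N_j)&\leq f(N_j),\label{D2}\\
r_{k1}N_1&\leq\ell_j(N_1),\label{D3}\\
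r_{21}\,r_{31}N_1&\leq f(N_1).\label{D4}
\end{align}

\begin{lemma}
\label{L:down}
$\mathcal{C}_r\subseteq\D$.
\end{lemma}
\begin{proof}
With restricted encoders, the downlink noises are independent of the messages and of $X^n$. Put $Y(t)=X^n+\sqrt{t}Z^n$. For a set $W$ of messages, define
\begin{align*}
E_W(t)=\frac{1}{2\pi e}\,2^{\frac2n h(Y(t)|W)},
\end{align*}
so that $t\leq E_W(t)\leq1+t$. Costa's inequality \cite{Costa} states that $2^{\frac2n h(X^n+\sqrt tZ^n)}$ is concave in $t$ for any $X^n$ of finite power that is independent of $Z^n$. Thus $E_W$ is a weighted geometric mean of positive concave functions, and is concave.

Let $W_j$ consist of the four messages from or to user $j$, and let $W_0=(m_{23},m_{32})$. Write $E_j$ and $E_0$ for the corresponding functions. By Fano's inequality and the independence of the messages, we have, up to $o(n)$,
\begin{align*}
n(R_{1j}+R_{kj})&\leq I(W_j;Y(N_j)),\\
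nR_{1j}&\leq I(m_{1j},m_{j1};Y(N_j)|W_0),\\
nR_{k1}&\leq I(X^n;Y(N_1)|W_j),\\
n(R_{21}+R_{31})&\leq I(X^n;Y(N_1)|W_0).
\end{align*}
These give \eqref{D1}--\eqref{D4}, up to factors $1+o(1)$, with $(E_2,E_3,E_0)$ in place of $(\ell_2,\ell_3,f)$. Independence also gives
\begin{align*}
I(m_{12},m_{21};Y(t)|W_0)\leq I(X^n;Y(t)|W_3),
\end{align*}
that is, $tE_0(t)\leq E_2(t)E_3(t)$.

Let $\ell_j$ be a tangent to $E_j$ at $N_j$. The concave function $E_0$ lies below the convex function $\ell_2(t)\ell_3(t)/t$, so some affine function $f$ lies between them. All three affine functions are at least $t$ on $(0,\infty)$, and hence belong to $\mathcal{A}$. Their coefficients are bounded in $n$, because $\ell_j(N_j)\leq1+N_j$ and $f(1)\leq\ell_2(1)\ell_3(1)$. Passing to a convergent subsequence completes the proof.
\end{proof}

\subsection{Uplink}
Let $\theta=R_{32}/C_3$, and let $H_b$ be the binary entropy function. Define
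\begin{align}
\Phi(\vec{R})&=\max_{0\leq\lambda\leq1}\Big\{\lambda R_{23}+(1-\lambda)R_{32}+\frac\theta2H_b(\lambda)\Big\}\label{Phi}\\
&=\frac\theta2\log\big(2^{2R_{23}/\theta}+2^{2R_{32}/\theta}\big)\quad\text{if }\theta>0,\nonumber
\end{align}
and $\Psi(\vec{R})=R_{21}+R_{31}+\Phi(\vec{R})$. Both functions are nondecreasing in every rate. For $\theta\leq1$, we have
\begin{align}
\label{Phibound}
0\leq\Phi(\vec{R})-M_{23}\leq C\big(2^{-2|R_{23}-R_{32}|}\big)\leq\tfrac12.
\end{align}
This difference is the price of the carry. The next lemma can be seen as a noisy, high-dimensional relative of Tao's half-bit inequality for the entropy of sums of integers \cite{Tao}.

\begin{lemma}
\label{L:up}
Every $\vec{R}\in\mathcal{C}_r$ satisfies
\begin{align*}
\Psi(\vec{R})\leq C(S_2+S_3)+1/C_3.
\end{align*}
\end{lemma}
\begin{proof}
Absorb $h_j$ into $X_j^n$, and let $W=(m_{21},m_{31})$. The vectors $X_2^n$ and $X_3^n$ are independent, also given $W$. Put $Y(t)=X_2^n+X_3^n+\sqrt tZ^n$ and
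\begin{align*}
J(t)&=\tfrac1nI(X_2^n,X_3^n;Y(t)|W),\\
J_j(t)&=\tfrac1nI(X_j^n;X_j^n+\sqrt tZ^n|W).
\end{align*}
Giving $Y_r^n$ to the users and applying Fano's inequality yields, up to $o(1)$,
\begin{align}
\label{Fano}
R_{21}+R_{31}\leq C(S_2+S_3)-J(1),\quad R_{jk}\leq J_j(1).
\end{align}
We bound $J(1)$ from below by using the entropy power inequality (EPI) at all noise levels between $1$ and $1+S_3$.

The difference $J(t)-J_j(t)=\frac1nI(X_k^n;Y(t)|W)$ is nonincreasing in $t$. Let $D_j$ be its value at $t=1$, and let $F(s)=J(2^{\max\{s,0\}})$. Since $J_j$ is also nonincreasing,
\begin{align}
\label{JF}
J_j(2^s)\geq F(s)-D_j\quad\text{for all }s\in\mathbb{R},
\end{align}
with equality at $s=0$.

Fix $\lambda_2=\lambda\in(0,1)$ and $\lambda_3=1-\lambda$. Put $\beta_j=-\log\lambda_j$ and $D=\sum_j\lambda_jD_j$. The EPI in the form $h(\sum_j\sqrt{\lambda_j}V_j)\geq\sum_j\lambda_jh(V_j)$, for independent $V_j$ \cite{DCT}, gives $J(t)\geq\sum_j\lambda_jJ_j(\lambda_jt)$. Together with \eqref{JF}, this implies
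\begin{align*}
D\geq\sum_j\lambda_j\big[F(s-\beta_j)-F(s)\big]\quad\text{for }s\geq0.
\end{align*}
Integrating over $0\leq s\leq2C_3$ gives
\begin{align*}
2C_3D\geq\sum_j\lambda_j\int_0^{\beta_j}\big[F(0)-F(2C_3-u)\big]\,du.
\end{align*}
By \eqref{JF} and $J_3(t)\leq C(S_3/t)$, the integrand is at least $J_3(1)-C(2^u)\geq J_3(1)-(1+u)/2$. Moreover, $\sum_j\lambda_j\beta_j=H_b(\lambda)\leq1$ and $\lambda_j\beta_j^2<2$. Hence $2C_3D\geq H_b(\lambda)J_3(1)-2$.

Finally, substitute $J(1)=D+\sum_j\lambda_jJ_j(1)$ into \eqref{Fano}, let $n\to\infty$, and maximize over $\lambda$.
\end{proof}

\subsection{The limiting region}
The two lemmas and \eqref{cut} lead to the region
\begin{align}
\label{region}
\Reg=\{\vec{R}\in\D:\ R_{31}+R_{32}\leq C_3,\ \Psi(\vec{R})\leq C_2\}.
\end{align}
We record the properties that are needed later.

\subsubsection{Consequences of membership in $\D$}
Let $\vec{R}\in\D$, and write $\ell_j=\nu_j(t+v_j)$ and $f=\varphi(t+\gamma)$. Then $v_j\leq1$ by \eqref{D1}, and $\varphi\leq\nu_2\nu_3$ by \eqref{D0}. If $\gamma<v_2+v_3$, raising $\gamma$ to $v_2+v_3$ therefore preserves \eqref{D0}--\eqref{D4}. We assume that this has been done.

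Now $f/\ell_j$ and $(1+t)/\ell_j$ are nonincreasing. Thus, for $0<t\leq N_j$,
\begin{align}
\label{P1}
r_{1j}\leq\frac{f(t)}{\ell_j(t)}\leq\frac{\ell_k(t)}{t},\qquad r_{1j}r_{kj}\leq\frac{1+t}{\ell_j(t)}.
\end{align}
At $t=N_1$, together with \eqref{D3} and \eqref{D4}, this gives
\begin{gather}
2^{2M_{1k}}N_1\leq\ell_j(N_1),\quad 2^{2(M_{12}+M_{13})}N_1\leq f(N_1),\label{P2}\\
R_{1j}+R_{kj}+M_{1k}\leq C_1.\label{P3}
\end{gather}
At $t=N_2$ and $t=N_3$, it gives
\begin{align}
\label{P4}
B(\vec{R})\leq C_2,\qquad R_{13}+R_{23}\leq C_3.
\end{align}

\subsubsection{Idle receivers}
\label{S:idle}
Call user $j$ \emph{idle} if $R_{1j}=R_{kj}=0$. If $R_{21}+R_{31}\leq C_1$, then \eqref{D1} need not be checked for idle users. Indeed, replace $f$ and the functions $\ell_j$ of the idle users by $1+t$. Then \eqref{D1} holds for both users, \eqref{D2} follows from \eqref{D1}, and the other conditions remain true.

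\subsubsection{Small changes of power}
\begin{lemma}
\label{L:cont}
Let $\vec{R}\in\D$ satisfy $R_{31}+R_{32}\leq C_3$ and $\Psi(\vec{R})\leq C_2+\delta_0$, where $\delta_0\geq0$. For $\kappa\geq1$, put $\delta=\delta_0+\frac12\log\kappa+\kappa/S_3$. Then $\tilde{\vec{R}}=(\vec{R}-\delta)^+$ lies in the region \eqref{region} of the GYC with power $P/\kappa$.
\end{lemma}
\begin{proof}
Tildes refer to the new rates and power. Since $\tilde C_i\geq C_i-\frac12\log\kappa$, we have $\tilde R_{31}+\tilde R_{32}\leq\tilde C_3$ and $\tilde\theta\leq\theta$.

If $\tilde R_{23}$ and $\tilde R_{32}$ are both positive, then $\tilde\Phi\leq\Phi-\delta$ by \eqref{Phi}. Otherwise, the closed form gives $\tilde\Phi\leq\tilde M_{23}+1/\tilde S_3$. In that case, either $\tilde\Psi=0$ or $\tilde\Psi\leq A(\vec{R})-\delta+\kappa/S_3$. So $\tilde\Psi\leq\tilde C_2$ in all cases.

The functions $\kappa\ell_j(t/\kappa)$ and $\kappa f(t/\kappa)$ satisfy \eqref{D0} and \eqref{D2}--\eqref{D4} for the noise levels $\kappa N_i$. They violate \eqref{D1} by a factor of at most $\kappa$. The rate reduction removes this factor for every user that is not idle.
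\end{proof}

\section{The GYC: An Achievable Scheme}
\label{S:inner}
All encoders in this section are restricted. The relay forwards in each transmission period what it decoded in the previous one, and the resulting rate loss vanishes with the number of periods. Messages are strings over a prime field $\mathbb{F}_p$, padded with zeros when added. Rounding their lengths changes rates by $o(1)$, and is ignored. Codes are drawn at random and fixed at the end. A node whose codeword would exceed its power budget sends zero.

The uplink and the downlink are connected as follows. We say that the relay holds \emph{words for} a tuple $\vec{R}'$ if it knows functions $w_{12},w_{13},w_{23}$ of the messages, of rates $M'_{12},M'_{13},M'_{23}$, with these properties:
\begin{itemize}
\item The messages of user $j$ leave at most $2^{nR'_{kj}}$ possibilities for $w_{23}$. For each of them, they leave at most $2^{nR'_{1j}}$ possibilities for $w_{1j}$.
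\item Knowing its own messages, user $j$ can recover its desired messages from $(w_{23},w_{1j})$. User 1 can do so from all three words and, where one is specified, a fourth word $w_1$.
\end{itemize}

\subsection{Lattice codes with carries}
Over $n$ channel uses, the \emph{levels} $[a,b)$ are $n(b-a)/\log p$ consecutive digit positions. Consider finitely many \emph{signals}, each belonging to one user. Signal $l$ has a \emph{top} $b_l\geq0$, and its owner prescribes its digits on $[0,b_l)$. Digits on $[0,b_l)$ that we do not specify are zero.

Signal levels with uncontrolled upper digits are due to Nazer et al.\ \cite{NCNC}. We prove the version that we need by shaping with a linear code, as in \cite{Lim}, and by the binning method of \cite{OSRB}.

\begin{lemma}
\label{L:lattice}
Fix $\epsilon>0$ and an arbitrarily large level $b_{\max}$. For every large enough prime $p$, there is a random code that extends the prescribed digits of signal $l$ to a string $\vec{u}_l$ on $[0,b_{\max})$. The added digits, called the carry, are a function of the prescribed ones. With probability tending to one as $n\to\infty$:
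\begin{itemize}
\item[(i)] the received power of each user is at most $\sum2^{2(b_l+\epsilon)}$, summed over its signals;
\item[(ii)] the relay decodes $\sum_l\vec{u}_l$;
\item[(iii)] for every set $\mathcal{L}$ of signals, $\sum_{l\in\mathcal{L}}\vec{u}_l$ can be computed from its digits below the level $\epsilon+\frac12\log\sum_{l\in\mathcal{L}}2^{2b_l}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use two standard facts about a uniformly random matrix $G$ applied to an i.i.d.\ string $\xi^n$ over $\mathbb{F}_p$. If the output rate is below $H(\xi)$, then $(G,G\xi^n)$ is asymptotically uniform in total variation (leftover hashing \cite{HILL}). If it is above $H(\xi)$, then $\xi^n$ can be recovered from $(G,G\xi^n)$ with probability tending to one (linear source coding).

Let $\xi_l$ be an $\mathcal{N}(0,2^{2b_l+\epsilon})$ variable divided by $\delta$ and rounded to an integer. Put $H_0=\frac12\log(2\pi e/\delta^2)$. For small $\delta$ and large $p$, the entropies modulo $p$ are as follows, up to arbitrarily small errors. The entropy of $\xi_l$ is $H_0+b_l+\epsilon/2$, and that of the rounded noise $Z_r/\delta$ is $H_0$. The entropy of $\sum_{\mathcal{L}}\xi_l$ is at most $H_0+\epsilon/2+\frac12\log\sum_{\mathcal{L}}2^{2b_l}$, because an integer variable of variance $\sigma^2$ has entropy at most $\frac12\log2\pi e(\sigma^2+\frac1{12})$.

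Index the rows of $G$ by the levels $[-H_0-\epsilon/4,b_{\max})$, and prescribe zeros on all negative levels. Let $\pi_l$ be an independent dither, uniform below $b_l$ and zero above. The owner draws $\xi_l^n$ from its i.i.d.\ law, conditioned on $\vec{u}_l=G\xi_l^n-\pi_l$ having the prescribed digits. The randomness of this draw is part of the code. User $i$ sends $\delta/h_i$ times the sum of its vectors $\xi_l^n$.

By the first fact, the $\xi_l^n$ are, asymptotically in total variation, i.i.d.\ and independent of each other and of $G$. This gives (i). The relay rounds $Y_r^n/\delta$, applies $G$, and subtracts the dithers. On the negative levels, only the image of the rounded noise remains. By the second fact, the relay recovers this noise modulo $p$, which gives (ii). The second fact also gives (iii).
\end{proof}

We call the level in (iii) the \emph{end} of $\mathcal{L}$. Signals will be grouped into successive \emph{blocks}, such that all later signals are zero below the end of each block. By (ii) and (iii), the relay finds the sum of the first block, subtracts it, and continues upwards. Hence it obtains the sum of each block separately.

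\subsection{Cyclic messages}
We use the cyclic strategy of \cite{Source}, but in general only on a part of the cycle. As in \cite{Zewail}, it is convenient to view it as a detour. Suppose that
\begin{align}
\label{cycle}
R_{1j}>R_{j1},\quad R_{jk}>R_{kj},\quad R_{k1}>R_{1k}.
\end{align}
Let $c\geq0$ be at most the smallest of these three differences. Define $\vec{R}(c)$ by subtracting $c$ from $R_{jk}$ and adding $c$ to $R_{j1}$ and $R_{1k}$. This lowers $M$ by $c$, and leaves $M_{12}$, $M_{13}$, $A$, and $R_{31}+R_{32}$ unchanged. If \eqref{cycle} holds for neither $j$, we allow only $c=0$.

\begin{lemma}
\label{L:cycle}
Let $\vec{R}\in\D$ and $A(\vec{R})\leq C_1$. There is an allowed $c$ such that $M(\vec{R}(c))\leq C_1$ and $\vec{R}(c')\in\D$ for all $c'\in[0,c]$.
\end{lemma}
\begin{proof}
Suppose first that \eqref{cycle} holds for neither $j$. Then, for some user, both incoming rates are at least the corresponding outgoing rates. If this is user 1, then $M=A\leq C_1$. Otherwise, $M\leq C_1$ by \eqref{P3}.

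If \eqref{cycle} holds, keep $\ell_2,\ell_3,f$ fixed and increase $c$. Condition \eqref{D1} does not change, and \eqref{D3} and \eqref{D4} hold by \eqref{P2}. Only \eqref{D2} for user $k$ can fail. Stop when it becomes tight or when $c$ reaches its largest allowed value. In the latter case, the first paragraph applies to $\vec{R}(c)$.

In the former case, \eqref{D1} for user $k$ reads $2^{2(M_{23}-c)}f(N_k)\leq1+N_k$. This forces $\gamma\leq1$, so $(1+t)/f(t)$ is nonincreasing. Hence $2^{2(M_{23}-c)}\leq(1+N_1)/f(N_1)$, and \eqref{P2} gives $M(\vec{R}(c))\leq C_1$.
\end{proof}

\subsection{Uplink}
\subsubsection{A layout for finite SNR}
\label{S:finite}
Let $\mathcal{U}$ be the polytope of $\vec{R}\in\mathbb{R}_+^6$ with
\begin{align}
\label{U}
r_{31}r_{32}\leq S_3,\quad 2^{2A(\vec{R})}\leq\frac{S_2}{4},\quad 2^{2M(\vec{R})}\leq\frac{S_1}{10}.
\end{align}
The sums $w_{il}=m_{il}+m_{li}$ are words for $\vec{R}$. We deliver them in three blocks.

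The digits to which user 3 contributes have rate $R_{31}+R_{32}$. They form a first block, of three signals with this top. The other digits to which user 2 contributes form a second block, of two signals with top $A+\frac12\log3+\epsilon$. The remaining digits form one signal of user 1, with top $M+\frac12\log6+2\epsilon$.

Up to a factor $2^{6\epsilon}$, users 3, 2, and 1 need received powers at most $r_{31}r_{32}$, $4\cdot2^{2A}$, and $10\cdot2^{2M}$. Thus, for $\vec{R}\in\mathcal{U}$, any transmit power above $P$ suffices.

\subsubsection{The basic layout for large $\Gamma$}
Put $K=\frac1{20}\log\Gamma$ and $\eta=2^{-2K}=\Gamma^{-1/10}$, and assume $K\geq2$. Then $C_3$, $C_2-C_3$, and $C_1-C_2$ are all at least $9K$. We use Lemma \ref{L:lattice} with $\epsilon=\eta$. If one top in a block exceeds the other tops (at most three) by $K$ or more, then the block ends at most $4\eta$ above that top.

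Consider a tuple with $R_{31}+R_{32}\leq C_3$ and $\Psi\leq C_2+\eta$. Divide time into three slots, with fractions
\begin{align*}
\theta_1=R_{32}/C_3,\quad\theta_2=R_{31}/C_3,\quad\theta_3=1-\theta_1-\theta_2.
\end{align*}
Empty slots are omitted. Each slot has its own signals, and one unit of level in slot $s$ carries rate $\theta_s$.

User 3 puts $m_{32}$ on $[0,C_3)$ in slot 1, and $m_{31}$ on $[0,C_3)$ in slot 2. User 2 puts the beginning of $m_{23}$ on $[0,b)$ in slot 1, where $b=\min\{R_{23}/\theta_1,C_3+K\}$. We call these two signals of slot 1 \emph{the pair}. The rest of $m_{23}$ is denoted by $m_{23}^+$, and its rate by $R^+$. Put
\begin{align*}
g_1=\eta+\tfrac12\log(2^{2C_3}+2^{2b}),\quad g_2=C_3,\quad g_3=0,
\end{align*}
so that $g_s\leq C_2-7K$. The sum of the pair is determined by its digits below $g_1$. Let $\vec{e}$ be its digits on $[\max\{C_3,b\},g_1)$, and let $R_e\leq1$ be their rate. Then
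\begin{align*}
\theta_1g_1+R^+=M_{23}+R_e\leq\Phi+2\eta.
\end{align*}
For $R^+=0$, the inequality follows from the closed form of $\Phi$. For $R^+>0$, it follows from $R_e\leq2\eta$. Consequently, there are heights $\rho_s\geq0$ with
\begin{align}
\label{heights}
\sum_s\theta_s\rho_s=R_{21}+R^+,\qquad g_s+\rho_s\leq C_2+3\eta.
\end{align}
If $R_{21}\geq2K$, we can choose all $\rho_s\geq2K$, and we do so. Note that
\begin{align}
\label{used}
\sum_s\theta_s(g_s+\rho_s)=A+R_e.
\end{align}
User 2 distributes $m_{21}$ and $m_{23}^+$ over its \emph{upper levels} $[g_s,g_s+\rho_s)$, which are shifted by $O(\eta)$ where stated below.

Let $\bar w$ consist of the sum of the pair below $\max\{C_3,b\}$, followed by $m_{23}^+$. It has rate $M_{23}$ and depends only on $(m_{23},m_{32})$. Given $m_{jk}$, each prefix of $\bar w$ of rate at most $R_{kj}$ determines the equally long prefix of $m_{kj}$. These facts remain true if the carry of the pair is added to the digits of $m_{23}^+$ in slot 1. We use this variant of $\bar w$ in Case B.

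Now let $\vec{R}\in\Reg$, take $c$ from Lemma \ref{L:cycle}, and put $\vec{R}'=\vec{R}(c)$. We have $A(\vec{R}')\leq C_2$, and $B(\vec{R}')\leq C_2$ by \eqref{P4}. \emph{Case A} is $M(\vec{R}')\leq C_2+3K$. Outside Case A, both $\sum_j(R'_{1j}-R'_{j1})^+$ and $\sum_j(R'_{j1}-R'_{1j})^+$ exceed $3K$, since they equal $M-A$ and $M-B$ at $\vec{R}'$. So there is a $j$ with
\begin{align}
\label{tight}
R_{1j}\geq R_{j1}+c+3K,\quad R_{k1}\geq R_{1k}+c+3K.
\end{align}
If $c>0$, this is the $j$ of \eqref{cycle}. We call $j=2$ \emph{Case B} and $j=3$ \emph{Case C}.

\subsubsection{Case A: user 1 has spare levels}
Replace $c$ by $(c-K)^+$, and $\vec{R}'$ accordingly. Then $\vec{R}'\in\D$ and $M(\vec{R}')\leq C_2+4K$. Either $\vec{R}'=\vec{R}$ or $|R'_{23}-R'_{32}|\geq K$, so $\Psi(\vec{R}')\leq C_2+\eta$ by \eqref{Phibound}.

Split $m_{jk}=(m'_{jk},\vec{d})$, where $\vec{d}$ has rate $c$, and put $m'_{j1}=(m_{j1},\vec{d})$. Let $\vec{q}$ be the digits of $m_{1j}$ in the positions that $\vec{d}$ has in $m'_{j1}$, and put $m'_{1k}=(m_{1k},-\vec{q})$. The other messages are unchanged. Apply the basic layout to these messages and to $\vec{R}'$, with three blocks per slot.
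\begin{itemize}
\item The first block of slot 1 is the pair, and that of slot 3 is empty. In slot 2, it contains $m'_{31}$ and a signal of user 1 with top $C_3-K$, which carries the matching digits of $m'_{13}$.
\item The second block uses the upper levels, shifted by $4\eta$. It contains the signal of user 2, and a signal of user 1 with the same top that aligns $m'_{12}$ with $m'_{21}$.
\item The third block is a signal of user 1 on $[g_s+\rho_s+1,C_1)$. It carries the remaining digits of $m'_{12}$ and $m'_{13}$. It also carries the digits on $[C_3-K,C_3)$ of the carry of user 1's first signal in slot 2.
\end{itemize}
The third blocks must hold a rate of at most $M(\vec{R}')-A+2K\leq C_2+6K-A$. By \eqref{used}, they offer at least $C_1-A-2$, which is enough.

The relay cancels the reported carry. It obtains $w_{23}=\bar w$, $w_{1j}=m_{1j}+m'_{j1}$, and $m_{k1}+m'_{1k}$. It reads $\vec{q}+\vec{d}$ from $w_{1j}$ and adds it to the last sum, which gives $w_{1k}=m_{k1}+(m_{1k},\vec{d})$. These are words for $\vec{R}'$. In particular, user 1 finds $m_{j1}$ and $\vec{d}$ from $w_{1j}$, and then $m_{k1}$ from $w_{1k}$.

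\subsubsection{Case B: the carry falls on $m_{12}$}
Apply the basic layout to $\vec{R}$. Split $\bar w=(w_{23},\vec{d})$, where $\vec{d}$ has rate $c$.

In slot 2, put $a=(R_{13}+c)/\theta_2$. By \eqref{tight}, $a\leq C_3-3K$. User 3 divides $m_{31}$ between two signals, on $[0,a+K)$ and on $[a+K+4\eta,C_3+4\eta)$. The first shares a block with a signal of user 1 that carries $(m_{13},-\vec{q})$ on $[0,a)$, where $\vec{q}$ is defined below. The second forms its own block. The upper levels of this slot are shifted by $5\eta$.

In every slot, user 1 also sends a signal with top $C_1+5\eta$. This signal and all signals not yet assigned to a block form the last block. User 1 puts digits of $m_{12}$ on all positions of $\vec{d}$, $\vec{e}$, and $m_{21}$, which \eqref{tight} permits. It puts the rest of $m_{12}$ above the upper levels. Only the positions of $w_{23}$ and the lowest $C_3+5\eta$ levels of slot 2 are unavailable. So there is room, because
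\begin{align*}
R_{12}+R_{31}+M_{23}-c=M(\vec{R}')\leq C_1.
\end{align*}
Let $\vec{q}$ be the digits of $m_{12}$ on the positions of $\vec{d}$.

From the last blocks, the relay reads $w_{23}$, and it reads $w_{12}$ on the positions of $m_{12}$. Thus $w_{12}$ is $m_{12}$ plus a function of $(m_{21},m_{23},m_{32})$, and it contains $\vec{q}+\vec{d}$. Let $w_1$ be the digits of the first block of slot 2 on $[a,a+K)$. It has rate $R_0\leq K$, and is a part of $m_{31}$ plus a carry of user 1. Denote the rest of $m_{31}$ by $\hat m_{31}$. Adding $\vec{q}+\vec{d}$, the relay forms $w_{13}=\hat m_{31}+(m_{13},\vec{d})$.

User 2 finds $m_{32}$ from $w_{23}$, and then $m_{12}$ from $w_{12}$. User 3 finds $(m_{13},\vec{d})$ from $w_{13}$, and then $m_{23}$ from $\bar w$. User 1 finds $\vec{d}$ and $\vec{e}$ from $w_{12}$. With $w_{23}$, it knows the sum of the pair below $g_1$, and hence the whole sum. It removes this sum to find $m_{21}$, and it finds $m_{31}$ from $w_{13}$ and $w_1$.

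\subsubsection{Case C: the carry falls on $m_{13}$}
Again, apply the basic layout to $\vec{R}$ and split $\bar w=(w_{23},\vec{d})$. If $c>0$, then $R_{32}>R_{23}$, so $\vec{d}$ lies below $g_1$ in slot 1. By \eqref{tight}, all $\rho_s\geq2K$. Each slot has three blocks.
\begin{itemize}
\item The first block contains the pair in slot 1, and $m_{31}$ in slot 2. User 1 adds a signal with top $g_s$, which carries digits of $m_{13}$ on all positions of $\vec{d}$, $\vec{e}$, and $m_{31}$. Let $\vec{q}$ be those on the positions of $\vec{d}$. User 2 adds a signal with digits of $m_{21}$ on $[g_s,g_s+K)$.
\item The second block contains a signal of user 2 on its other $\rho_s-K$ upper levels, shifted by $4\eta$. The highest $K$ of these carry digits of $m_{21}$. User 1 adds a signal whose top is $K$ lower, which carries $(m_{12},-\vec{q})$ on positions of $m_{21}$.
\item The third block is a signal of user 1 on $[g_s+\rho_s+8\eta,C_1+8\eta)$, which carries the rest of $m_{13}$.
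\end{itemize}
By \eqref{tight}, $m_{13}$ and $m_{21}$ are long enough for the first two blocks. By \eqref{used}, the third blocks offer rate $C_1-A-R_e$, while $R_{13}-c-R_e-R_{31}$ is needed. So there is room, because $R_{13}+R_{21}+M_{23}-c=M(\vec{R}')\leq C_1$.

The relay reads $w_{23}$ and $w_{13}=m_{13}+(\vec{d},\vec{e},m_{31})$. Let $w_1$ consist of the digits of each of the first two blocks on the $K$ levels below its highest top. It has rate $R_0=2K$, and is a part of $m_{21}$ plus carries. Denote the rest of $m_{21}$ by $\hat m_{21}$. Adding $\vec{q}+\vec{d}$, the relay forms $w_{12}=\hat m_{21}+(m_{12},\vec{d})$.

Users 2 and 3 decode as in Case B, with their roles exchanged. User 1 finds $\vec{d}$, $\vec{e}$, and $m_{31}$ from $w_{13}$, and then the whole sum of the pair. It can now compute every carry in $w_1$, and so it finds $m_{21}$ from $w_1$ and $w_{12}$.

\subsubsection{Outcome of the uplink}
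In Cases B and C, fix the messages of a user. For user $j$, the word $w_{23}$ is a function of $m_{kj}$ and determines it, and $w_{1j}$ is then a function of $m_{1j}$. For user $k$, the word $w_{23}$ has at most $2^{n(R_{jk}-c)}$ values, and $w_{1k}$ has at most $2^{n(R_{1k}+c)}$. Hence the relay holds words for the tuple $\vec{R}''$ obtained from $\vec{R}'$ by subtracting $R_0\leq2K$ from $R'_{k1}$, together with a fourth word of rate $R_0$.

In all three cases, user $i$ has at most three signals per slot. By \eqref{heights}, the highest top is at most $C_i+O(\eta)$, and the others are at most $C_i-K$. Since $1/S_i\leq\eta$, a transmit power of $(1+O(\eta))P$ suffices.

\subsection{Downlink}
We use Marton coding \cite{Marton} with a common codeword. The common index consists of $w_{23}$ and of hashes of the other two words.

\begin{lemma}
\label{L:Marton}
Let $\vec{R}\in\D$ with $M(\vec{R})\leq C_1$, and suppose that the relay holds words for $\vec{R}$. With any relay power above $P$, user $j$ can decode $(w_{23},w_{1j})$ for $j=2,3$, and user 1 can decode all three words.
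\end{lemma}
\begin{proof}
\emph{Input distribution.} If $\gamma>1$, replace $f$ by $1+t$. This preserves \eqref{D0}--\eqref{D2} and \eqref{P2}, the last because $M\leq C_1$. So we may assume $v_j\leq\gamma\leq1$. We construct zero-mean jointly Gaussian variables $(V_2,V_3,X_0)$ with
\begin{align*}
\mathrm{Var}(X_0)=\gamma,\quad\mathrm{Var}(X_0|V_j)=v_j,\quad\varphi\leq\nu_2\nu_3\,2^{-2I},
\end{align*}
where $I=I(V_2;V_3)$. Let $V,V'$ be independent $\mathcal{N}(0,1)$ variables.

If $v_2+v_3\geq\gamma$, let $V_2,V_3$ be further independent $\mathcal{N}(0,1)$ variables, and take
\begin{align*}
X_0=\sqrt{\gamma-v_2}\,V_2+\sqrt{\gamma-v_3}\,V_3+\sqrt{v_2+v_3-\gamma}\,V.
\end{align*}
Otherwise, write $v_j=\gamma\sin^2\omega_j$ with $\omega_j\geq0$ and $\omega_2+\omega_3<\pi/2$. Take $X_0=\sqrt\gamma V$ and $V_j=V\cos\omega_j+(-1)^jV'\sin\omega_j$. Then $2^{-2I}=\sin^2(\omega_2+\omega_3)$, and
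\begin{multline*}
(t+v_2)(t+v_3)-t(t+\gamma)2^{-2I}\\
=\big(t\cos(\omega_2+\omega_3)-\gamma\sin\omega_2\sin\omega_3\big)^2.
\end{multline*}
The right side divided by $t(t+\gamma)$ has infimum zero on $t>0$. So \eqref{D0} gives $\varphi\leq\nu_2\nu_32^{-2I}$, and in particular $I<\infty$.

In both cases, put $X=\sqrt{1+\delta-\gamma}\,Q+X_0$, where $Q\sim\mathcal{N}(0,1)$ is independent of the rest and $\delta>0$ is arbitrary.

\emph{Hash rates.} Let $\alpha_j=\frac12\log\nu_j$ and $F=\alpha_2+\alpha_3-I\geq\frac12\log\varphi\geq0$. By \eqref{P2}, we have $M_{1j}\leq\alpha_k+C(v_kS_1)$ and $M_{12}+M_{13}\leq F+C(\gamma S_1)$. Therefore the intervals
\begin{align}
\label{hash}
\big(M_{1j}-C(\gamma S_1)\big)^+\leq F_j\leq\alpha_k
\end{align}
are nonempty, their lower ends sum to at most $F$, and their upper ends sum to at least $F$. Choose $F_2,F_3$ in them with $F_2+F_3=F$. Then $I_j=\alpha_j-F_k\geq0$ and $I_2+I_3=I$.

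\emph{Encoding.} Let $\epsilon>0$ be small. Hash $w_{1j}$ at random to rate $F_j+5\epsilon$, and let $w_0$ consist of $w_{23}$ and the two hashes. Draw independent i.i.d.\ codewords $Q^n(w_0)$ and $V_j^n(w_0,w_{1j},l_j)$, with $1\leq l_j\leq L_j=2^{n(I_j+\epsilon)}$. For each complete index tuple, draw $X^n$ from the conditional law of $X$ given $(Q,V_2,V_3)$.

Let $T(l_2,l_3)$ be the likelihood ratio of the joint law of $(V_2^n,V_3^n)$ to the product law, evaluated at the codewords. As in \cite{OneShot}, the relay picks $(l_2,l_3)$ with probability proportional to $T$, and sends the corresponding $X^n$.

Let $\bar T$ be the average of $T$ over all pairs, so that $\mathbb{E}\bar T=1$. If $T$ is truncated at $2^{n(I+\epsilon)}$, the mean of the average still tends to one. Its variance is then at most $2^{-n\epsilon}+1/L_2+1/L_3$. Hence $\mathbb{E}|\bar T-1|\to0$, and we may compute error probabilities after weighting the probability law by $\bar T$. Under the weighted law, $(l_2,l_3)$ is uniform and the chosen codewords have the i.i.d.\ joint law. All other $Q$- and $V$-codewords are independent of them.

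\emph{Decoding.} User 1 examines all index tuples. User $j$ examines the tuples $(w_0,w_{1j},l_j)$ whose words $(w_{23},w_{1j})$ are possible given its messages. The wrong candidates are of the types listed below. For each type, let $E$ be the per-symbol divergence of the true law of codewords and output from the law for that type.

A user accepts a candidate if its log-likelihood ratio exceeds $n(E-\epsilon)$ for each of that user's types. The true candidate is accepted with probability tending to one. A wrong one is accepted with probability at most $2^{-n(E-\epsilon)}$. It remains to compare $E$ with the exponent of the expected number of candidates.
\begin{enumerate}
\item \emph{User $j$, correct $w_0$, wrong $w_{1j}$.} The exponent is at most $R_{1j}+\alpha_j-F-4\epsilon$, and $E=\frac12\log\frac{\gamma+N_j}{v_j+N_j}$. Use \eqref{D2}.
\item \emph{User $j$, wrong $w_0$.} The exponent is at most $R_{1j}+R_{kj}+\alpha_j+6\epsilon$, and $E=\frac12\log\frac{1+\delta+N_j}{v_j+N_j}$. Use \eqref{D1}.
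\item \emph{User 1, correct $(w_0,w_{1k},l_k)$, wrong $w_{1j}$.} The exponent is at most $M_{1j}-\alpha_k+I-4\epsilon$, and $E=I+C(v_kS_1)$. Use \eqref{P2}.
\item \emph{User 1, correct $w_0$, both $V$-codewords and at least one word wrong.} By \eqref{hash} and $F_2+F_3=F$, the sum of $M_{1j}-F_j$ over the wrong words is at most $C(\gamma S_1)$. So the exponent is at most $E-3\epsilon$, where $E=I+C(\gamma S_1)$.
\item \emph{User 1, wrong $w_0$.} The exponent is at most $M+I+2\epsilon$, and $E=I+C((1+\delta)S_1)$. Use $M\leq C_1$.
\end{enumerate}
For fixed $\delta$ and small $\epsilon$, every exponent is below $E-\epsilon$. So the error probability tends to zero.
\end{proof}

Lemma \ref{L:Marton} completes Case A. In Cases B and C, the word $w_1$ must also reach user 1. Put $\tilde N_1=2^{2R_0}N_1\leq\eta N_2$. The tuple $\vec{R}''$ lies in $\D$ for the noise levels $(\tilde N_1,N_2,N_3)$, with the same functions as $\vec{R}'$. Indeed, $r''_{k1}\tilde N_1=r'_{k1}N_1$ and the functions are increasing, while $r'_{j1}\leq r'_{1j}\leq\ell_k(\tilde N_1)/\tilde N_1$ by \eqref{P1}. Moreover, $M(\vec{R}'')\leq C_1-R_0\leq C(1/\tilde N_1)$.

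The relay takes the code of Lemma \ref{L:Marton} for these noise levels and scales its power by $1+2\eta$. It adds an independent Gaussian codeword for $w_1$, of power $\zeta=(1+\eta)\tilde N_1-N_1\leq2\eta N_2$. Treating this codeword as noise, the users see normalized noise levels of at most $(\tilde N_1,N_2,N_3)$, and decode as before. User 1 then subtracts the first codeword and decodes $w_1$, since $C(\zeta/N_1)>R_0$. The relay uses power $(1+O(\eta))P$.

We have thus shown that every tuple in $\Reg$ is achievable with power $(1+O(\eta))P$. This leads to the main result.

\begin{theorem}
\label{T:main}
There are absolute constants $c_0$ and $\Gamma_0$ such that, for every GYC with $\Gamma\geq\Gamma_0$, the region $\Reg$ in \eqref{region} satisfies
\begin{align*}
\vec{R}\in\Reg&\ \Longrightarrow\ \big(\vec{R}-c_0\Gamma^{-1/10}\big)^+\in\mathcal{C}_r,\\
\vec{R}\in\mathcal{C}_r&\ \Longrightarrow\ \big(\vec{R}-1/C_3-2/\Gamma\big)^+\in\Reg.
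\end{align*}
In particular, the Hausdorff distance between $\mathcal{C}_r$ and $\Reg$ is $O(1/\log\Gamma)$.
\end{theorem}
\begin{proof}
For the first claim, apply Lemma \ref{L:cont} with $\delta_0=0$ and $\kappa=1+c_1\eta$, and run the scheme designed for power $P/\kappa$. For $\kappa\leq2$, this changes $\Gamma$ by a factor of at most two. So the scheme uses power at most $P$ if the absolute constant $c_1$ is large enough.

For the second claim, combine Lemmas \ref{L:down} and \ref{L:up} with \eqref{cut}. Since $C(S_2+S_3)\leq C_2+1/\Gamma$, Lemma \ref{L:cont} applies with $\kappa=1$ and $\delta_0=1/C_3+1/\Gamma$.
\end{proof}

\begin{theorem}
\label{T:exact}
For every GYC, $\mathcal{C}_r\cap\mathcal{U}=\D\cap\mathcal{U}$, where $\mathcal{U}$ is the polytope \eqref{U}.
\end{theorem}
\begin{proof}
Lemma \ref{L:down} gives one inclusion. If $\vec{R}\in\D\cap\mathcal{U}$, then Section \ref{S:finite} and Lemma \ref{L:Marton} achieve $\vec{R}$ with power $(1+\delta)P$, for any $\delta>0$. Time-sharing with silence achieves $\vec{R}/(1+\delta)$ with power $P$. Let $\delta\to0$.
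\end{proof}

\begin{remark}
Suppose that $S_3>1$, $S_2>4$, and $S_1>10(1+S_2)$. Then $\mathcal{U}$ contains a neighborhood in $\mathbb{R}_+^6$ of the maximal point at which $R_{12}=C_2$ and the other rates are zero. So Theorem \ref{T:exact} identifies a part of the boundary of $\mathcal{C}_r$ at finite SNR.
\end{remark}

\section{The GYC: Adaptive Encoders}
\label{S:adaptive}
The proofs of Lemmas \ref{L:down} and \ref{L:up} do not cover adaptive encoders. We now bound what adaptation can gain. Fix $\vec{R}\in\mathcal{C}_g$, put $S=S_2+S_3$, and define $a_j$ and $T_j$ by
\begin{align*}
T_j=N_j+a_j=\frac{1+N_j}{r_{1j}r_{kj}}.
\end{align*}

\subsection{A downlink bound}
We adapt the feedback converse of \cite{ElGamal,Ozarow}. Let $\{i,l\}=\{1,k\}$, and let $W$ consist of all messages except $m_{li}$. At time $\tau$, the outputs of users $i$ and $j$ have a sufficient statistic $V_\tau$, which is $X_\tau$ plus noise of variance $N=1/(S_i+S_j)$. Moreover, $Y_{j\tau}$ is $V_\tau$ plus independent noise of variance $N_j-N$. With $\Omega_\tau=(W,Y_i^{\tau-1},Y_j^{\tau-1})$, Fano's inequality gives, up to $o(n)$,
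\begin{align*}
nR_{li}&\leq\sum_\tau I(X_\tau;V_\tau|\Omega_\tau),\\
n(R_{1j}+R_{kj})&\leq\frac n2\log2\pi e(1+N_j)-\sum_\tau h(Y_{j\tau}|\Omega_\tau).
\end{align*}
By the conditional scalar EPI and Jensen's inequality, the last sum is at least $\frac n2\log2\pi e(Nr_{li}+N_j-N)-o(n)$. Hence $N(r_{li}-1)\leq a_j$. That is, $a_j\geq0$ and
\begin{align}
\label{OL}
r_{1k}\leq1+a_jS,\qquad r_{k1}\leq1+a_j(S_1+S_j).
\end{align}

\subsection{A quarter of a bit suffices}
We show that $\vec{R}^-=(\vec{R}-\frac14)^+$ lies in $\D$. Put $\sigma=N_2/N_3\leq1$, $\beta=2/(1+\sigma)$, and $b_j=(\sqrt2\,T_j-N_j)/2\geq a_j/\sqrt2+0.2N_j$. Choose
\begin{align*}
\ell_2(t)&=t+b_2(1+t/N_2),\\
\ell_3(t)&=t+\beta b_3(1+\sigma t/N_3),\\
f(t)&=\ell_2(t)+\ell_3(t)-t+2b_2b_3S.
\end{align*}
Expanding gives $\ell_2\ell_3-tf=\beta b_2b_3(1-t/N_3)^2$, which proves \eqref{D0}. Since $\ell_j(N_j)=\sqrt2\,T_j$, condition \eqref{D1} holds for every user that is not idle in $\vec{R}^-$. This suffices, by Section \ref{S:idle} and \eqref{cut}.

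Using $\beta(1+\sigma^2)\geq1+\sigma$, $\beta\geq1$, and $\beta(1+\sigma)=2$, we find
\begin{align*}
\frac{f(N_k)}{\ell_k(N_k)}\geq1+b_jS,\qquad\frac{\ell_j(N_1)}{N_1}\geq1+b_j(S_1+S_j).
\end{align*}
With \eqref{OL} and $r^-_{il}=\max\{1,r_{il}/\sqrt2\}$, these give \eqref{D2} and \eqref{D3}.

If $R_{21}^-$ or $R_{31}^-$ is zero, then \eqref{D4} follows from $f\geq\ell_j$. Otherwise, \eqref{genie1} gives
\begin{align*}
r_{21}^-r_{31}^-N_1\leq\tfrac12(1+N_1/N_2)\,r_{12}T_2.
\end{align*}
As $f$ is affine and $N_1\leq N_2$, it is enough to show that $f(N_2)\geq r_{12}T_2$ and $f(0)\geq r_{12}T_2/2$. The first inequality follows from $f(N_2)\geq\sqrt2\,T_2(1+b_3S)$ and \eqref{OL}. For the second, $\beta\geq N_2S/2$ and $N_3S\geq2$ give
\begin{align*}
f(0)&\geq b_2+b_3S\,(N_2/2+2b_2)\\
&\geq0.2T_2+(0.4+0.7a_3S)\,0.9T_2\geq\tfrac12(1+a_3S)T_2.
\end{align*}
Thus $\vec{R}^-\in\D$.

Now let $\Gamma$ be large. By \eqref{genie2}, $A(\vec{R})\leq C_2+\delta_0$ with $\delta_0=\log(1+\Gamma^{-1/2})$. If at least two of the three terms of $A(\vec{R}^-)$ are positive, then $\Psi(\vec{R}^-)\leq A(\vec{R})$ by \eqref{Phibound}. The same holds if $M_{23}^-=0$. In the remaining case, $\Psi(\vec{R}^-)\leq C_3+\frac12\leq C_2$. So $\Psi(\vec{R}^-)\leq C_2+\delta_0$ in all cases.

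\subsection{Away from the edges}
Let $\Delta(\vec{R})=\min\{\Delta_1,\Delta_2\}$, where
\begin{align*}
\Delta_1&=C_2-R_{21}-R_{31}-\min\{R_{23},R_{32}\},\\
\Delta_2&=\max\{C_1-R_{12}-R_{31}-R_{32},\ C_2-B(\vec{R})\}.
\end{align*}
This quantity is large unless two inequalities of the outer bound used in \cite{Source} are nearly tight together. Put $\omega=\max\{2^{1-\Delta},4/\Gamma\}$, and suppose that $\omega\leq\frac12$. By \eqref{Phibound},
\begin{align*}
\Psi(\vec{R})\leq\tfrac12\log\big(2^{2A}+2^{2(C_2-\Delta)}\big)\leq C_2+\delta_0+\omega.
\end{align*}

For the downlink, take $b=a_3+2\omega T_3\geq(1+2\omega)a_3$ and
\begin{align*}
\ell_3(t)=t+b,\quad\ell_2(t)=\nu t+\mu,\quad f(t)=\ell_2(t)+\nu b.
\end{align*}
Then \eqref{D0} holds, and \eqref{D3} holds for $j=3$ by \eqref{OL}. We choose $\nu$ and $\mu$ according to which term attains $\Delta_2$.

If it is the first term, then $r_{12}r_{31}r_{32}\leq\omega S_1$. Take $\mu=\omega T_2$ and $\nu=(1+\omega)S_2T_2$. Then $r_{31}N_1\leq\mu$, and \eqref{OL} gives $r_{13}\leq\nu$ as well as
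\begin{align*}
f(N_2)/\ell_2(N_2)&\geq1+(1+\omega)a_3S_2\geq r_{12},\\
f(0)&\geq\omega T_2(1+bS_2)\geq\omega T_2r_{12}.
\end{align*}

If it is the second term, then $2^{2B}\leq\omega^2S_2$. Hence $r_{13}\leq\omega^2S_2T_2$ and $r_{12}\leq\omega^2S_2T_3$. Take $\mu=(1+\omega)a_2$ and $\nu=1+\omega S_2T_2$. Then $r_{31}N_1\leq N_1+\mu$ by \eqref{OL}, $r_{13}\leq\nu$, and $f(0)\geq\nu b\geq2T_2r_{12}$.

In both cases, $\ell_j(N_j)\leq(1+2\omega)T_j\leq2T_j$ and $f\geq\nu\ell_3$. So \eqref{D2} and \eqref{D3} hold, and \eqref{D1} holds up to the factor $1+2\omega$. Finally, \eqref{genie2} gives
\begin{align*}
r_{21}r_{31}N_1\leq\frac{4(1+N_2)}{\Gamma r_{32}}\leq\omega T_2r_{12}\leq f(0),
\end{align*}
which proves \eqref{D4}. By Section \ref{S:idle}, $(\vec{R}-C(2\omega))^+\in\D$.

We now apply Lemma \ref{L:cont} with $\kappa=1$, followed by Theorem \ref{T:main}, to this tuple and to $\vec{R}^-$. If $\omega>\frac12$, then $2^{-\Delta}>\frac14$, and the bound for $\vec{R}^-$ alone is enough. This proves the following.

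\begin{theorem}
\label{T:adaptive}
There are absolute constants $c_0$ and $\Gamma_0$ such that, if $\Gamma\geq\Gamma_0$, then every $\vec{R}\in\mathcal{C}_g$ satisfies $(\vec{R}-g)^+\in\Reg\cap\mathcal{C}_r$, where
\begin{align*}
g=\min\big\{\tfrac14,\ c_0\,2^{-\Delta(\vec{R})}\big\}+c_0\Gamma^{-1/10}.
\end{align*}
\end{theorem}

\begin{remark}
Theorems \ref{T:main} and \ref{T:adaptive} require separated gains as well as high power. We do not claim a new worst-case constant for bounded $\Gamma$, where the $7/6$ bound of \cite{Source,Journal} continues to apply. We also do not claim that the constant $\frac14$ is optimal.
\end{remark}

\section{Conclusion}
\label{S:conclusion}
The capacity region of the restricted Gaussian Y-channel has been determined within a gap that vanishes at high, widely separated SNRs, and exactly inside an explicit polytope at finite SNR. Two effects that the deterministic model does not capture enter the answer: the carry of aligned codewords in the uplink, and the concavity of entropy power in the downlink. In the same regime, adaptation gains at most $1/4+o(1)$ bit per message, and it can give a non-vanishing gain only near edges of the known outer bound. A vanishing gap for comparable gains, and for adaptive encoders near those edges, is left open.

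\end{document}
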